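# Minimax Optimal Per-Action Regret Bounds for Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax per-action pseudo-regret of adversarial sleeping bandits up to universal constants. With $K$ arms, at most $A$ of them active in a round, and $T\ge A$ rounds, the best known bounds are $O(\sqrt{TA\ln(eK/A)})$ and $\Omega(\sqrt{TA})$. Nguyen and Mehta (2024) asked whether a logarithmic factor is necessary. We show that the answer depends on the adversary. Against oblivious adversaries, we give an algorithm with regret $O(\sqrt{TA})$, however large $K$ is. Against non-oblivious adversaries, we prove matching upper and lower bounds of order $\sqrt{TA\ln(e\min\{K,T\}/A)}$. The two rates can differ by a factor of $\sqrt{\ln T}$, even with two active arms per round.

## 1 INTRODUCTION

In the multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the loss of that arm. In many applications the options come and go: a product sells out, or a route closes. The *sleeping bandits* model (Kleinberg et al., 2010) captures this by restricting the learner in round $t$ to a set $\mathbb A_t$ of at most $A$ active arms.

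Two benchmarks are common in this model and in its full-information counterpart, sleeping experts (Freund et al., 1997). Competing with the best ordering of the arms is computationally hard when both sets and losses are adversarial (Kanade and Steinke, 2014). We study the other benchmark, *per-action regret* (Blum and Mansour, 2007), which compares the learner with each arm over that arm's active rounds.

Nguyen and Mehta (2024) improved the $O(K\sqrt{TA\ln K})$ bound of Gaillard et al. (2023) to $O(\sqrt{TA\ln K})$ with their algorithm SB-EXP3, and to $O(\sqrt{T\sqrt{AK}})$ with their algorithm FTARL. Tuning the Tsallis exponent in their general bound for FTARL gives $O(\sqrt{TA\ln(eK/A)})$. So does the later bound of Nguyen et al. (2025). To our knowledge, the best lower bound is still the $\Omega(\sqrt{TA})$ inherited from standard bandits. Nguyen and Mehta left it open either to remove the logarithm or to prove it necessary. We do the first for oblivious adversaries and the second for non-oblivious ones.

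For bandits with expert advice, a similar logarithmic gap was closed by Chase et al. (2026) using a non-oblivious adversary. The two kinds of adversary are known to differ for switching regret with an unknown number of switches (Marinov and Zimmert, 2021; Qian and Wei, 2026; Zhang, 2026). They do not differ for the pseudo-regret of standard bandits.

### Overview of Main Results and Techniques

**Table 1.** Bounds on per-action pseudo-regret.

| Result | Bound |
|---|---|
| SB-EXP3 (Nguyen and Mehta, 2024) | $O(\sqrt{TA\ln K})$ |
| Tuned FTARL (Nguyen and Mehta, 2024); Nguyen et al. (2025) | $O(\sqrt{TA\ln(eK/A)})$ |
| Oblivious lower bound (Auer et al., 2002) | $\Omega(\sqrt{TA})$ |
| **Oblivious adversary** (Theorem 4) | $O(\sqrt{TA})$ |
| **Non-oblivious adversary** (Theorems 3 and 7) | $\Theta(\sqrt{TA\ln(e\min\{K,T\}/A)})$ |

The results appear in the following order, with full proofs in the appendix.

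- Section 3.1 runs a variant of FTARL on a growing pool of arms. This small modification replaces $K$ by $\min\{K,T\}$ and serves as a subroutine.
- Section 3.2 gives the $O(\sqrt{TA})$ bound. An arm enters the pool only on the evidence of a randomly started trial, which keeps the pool small.
- Section 4 gives the non-oblivious lower bound. The adversary adjusts each arm's gap so that its likelihood ratio is a scaled simple random walk.

## 2 PRELIMINARIES

The learner knows $K$, $A$ and $T$, where $2\le A\le\min\{K,T\}$. In round $t$, the adversary reveals a nonempty set $\mathbb A_t\subseteq[K]$ with $|\mathbb A_t|\le A$ and fixes hidden losses $\ell_{i,t}\in[0,1]$. The learner pulls $i_t\in\mathbb A_t$ and observes $\ell_{i_t,t}$. With $I_{i,t}=\mathbb 1\{i\in\mathbb A_t\}$, the regret against arm $a$ is

$$R(a)=\sum_{t=1}^T I_{a,t}(\ell_{i_t,t}-\ell_{a,t}).$$

We bound the pseudo-regret $\max_a\mathbb E[R(a)]$. An *oblivious* adversary fixes all sets and losses in advance. A *non-oblivious* adversary may base them on the learner's earlier pulls.

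**Notations.** We write $I_t=(I_{i,t})_{i\in[K]}$, $T_a=\sum_tI_{a,t}$ and $x_+=\max\{x,0\}$. Asymptotic notation hides only universal constants.

**Remark 1.** With $A$ arms that are always active, an oblivious adversary can force pseudo-regret $\frac1{20}\min\{\sqrt{TA},T\}$ (Auer et al., 2002, Theorem 5.1). In the excluded case $T<A$, the minimax regret is therefore $\Theta(T)$.

## 3 OPTIMAL REGRET UPPER BOUNDS

### 3.1 FTARL on a Pool of Arms

Algorithm 1 is FTARL written in the potential form of Audibert and Bubeck (2009), with the exponent tuned as in Kale (2014). It makes two changes. First, arms are *admitted* to a pool over time, and each takes a free slot permanently. Second, every active round lowers an arm's estimated regret by an allowance $\epsilon$, much like the discounting of Blum and Mansour (2007).

> **Algorithm 1: Pool-FTARL$(P,\epsilon)$**, for a capacity $P\ge A$ and $\epsilon\in(0,1]$.
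>
> Set $r=2+\ln(P/A)$ and $\eta=\epsilon/(8rA^{1-1/r})$. Create $P+1$ slots with $\tilde R_i=0$.
>
> In round $t$, let $J$ be the slots holding active arms. If $J$ is empty, pull the lowest-indexed active arm. Otherwise:
> 1. Let $\pi_i=(\nu-\eta\tilde R_i)^{-r}$, where $\nu>\eta\max_i\tilde R_i$ makes the $\pi_i$ sum to one over all slots.
> 2. Pull $i_t\in J$ with probability $p_i=\pi_i/\sum_{j\in J}\pi_j$.
> 3. For $i\in J$, add $\ell_{i_t,t}-\tilde\ell_{i,t}-\epsilon$ to $\tilde R_i$, where $\tilde\ell_{i,t}=\ell_{i,t}\mathbb 1\{i_t=i\}/p_i$.

**Lemma 2.** *Suppose at most $P$ arms are admitted, at times that may depend on the past. Against any adversary, for every arm $a$,*

$$\mathbb E\sum_{t:\ a\text{ is in the pool}}I_{a,t}(\ell_{i_t,t}-\ell_{a,t}-\epsilon)\le\frac{44A}{\epsilon}\Big(2+\ln\frac PA\Big).$$

**Theorem 3.** *Let $P=\min\{K,T\}$, and admit each arm after its $A$-th active round. Against any adversary, over at most $T$ rounds, Algorithm 1 guarantees*

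$$\mathbb E[R(a)]\le\epsilon\,\mathbb E[T_a]+\frac{45A}{\epsilon}\Big(2+\ln\frac PA\Big)\qquad\text{for all }a.\tag{1}$$

*Tuning $\epsilon$ gives pseudo-regret at most $14\sqrt{TA(2+\ln(P/A))}$.*

### 3.2 Removing the Logarithm for Oblivious Adversaries

By Lemma 2, the logarithm disappears if the pool has $O(A)$ arms. We therefore use Pool-FTARL as a *baseline* and test the other arms against it. A *trial* of an arm starts at a random time with one unit of credit. The credit follows the observed advantage of the arm over the baseline. The trial stops at credit $0$, and the arm is admitted at credit $h$. On a fixed sequence, each unit of advantage beyond $h$ supplies one more starting time from which a trial succeeds. Good arms are thus found quickly, while the gains from successful trials limit the size of the pool.

There are two obstacles. First, a trial may earn credit while some arm $i$ sleeps and spend it while $i$ is active. We record this cost in a *debt* $X_i$ and test less often when the active arms have large debts. Second, the debts depend on the trials, so a trial no longer faces a fixed sequence. We handle this by updating the debts only at the ends of *segments*. Both the time and the size of an update are computed from small random sets of arms, which rarely contain the comparator.

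Several ingredients have precedents. Qian and Wei (2026) pay for exploration with the gains it finds against an oblivious adversary. Zhang (2026) uses a fair coin to separate a main learner from randomized tests that accumulate credit. Peng and Zhang (2023) keep a small pool of sampled experts to save memory. The multiplier in (3) below enforces the orthogonality condition of Blackwell (1956).

We assume losses in $\{0,1\}$. This is without loss of generality, since the learner can replace each loss by an independent Bernoulli variable with that mean.

**Parameters.** The algorithm is a chain of *stages*. A stage either *keeps* a round and chooses the arm, or *forwards* the round to the next stage. Stage $m$, where $m$ is a power of two, uses

$$\epsilon=m^4\sqrt{A/T},\qquad w=m^{-5},\qquad B=\sqrt{TA}/m,\qquad L=\lceil40\ln(Am)\rceil,$$

$$G=L^7m^2,\qquad d=\frac{B}{GL^5},\qquad\theta=\frac BL,\qquad h=\Big\lceil\frac w\epsilon\Big\rceil,\qquad n=\Big\lfloor\frac{Gd}{32\epsilon}\Big\rfloor.$$

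Fix a universal power of two $m_0$ such that $L\ge10^4$ and $L^{13}\le Am$ for all $m\ge m_0$ and $A\ge2$.

**State of a stage.** The baseline is Pool-FTARL$(Am^{13},\epsilon/4)$, with an initially empty pool. Whenever the pool outgrows the capacity, the baseline restarts with the same pool and twice the capacity.

The stage stores a debt vector $X\in\mathbb R^K$. It also stores a credit $c_{j,v}$ for each arm $j$ and each *level* $v\in\{w,2w,4w,\dots,2\}$. Debts and credits start at zero and persist across segments. Let $\varphi(x)=e^{x_+}-1-x_+$ and

$$\Phi(X)=\theta\ln\Big(1+\frac wA\sum_i\varphi(X_i/\theta)\Big).$$

**State of a segment.** At the start of a segment, set $q=\nabla\Phi(X)$ and $u_i=q_i+w/A$, and define

$$F(z)=\sum_iu_i\big(\cosh(z_i/d)-1\big),\qquad\|z\|=\inf\{s>0:F(z/s)\le w\}.\tag{2}$$

This is a norm, because $\{F\le w\}$ is a symmetric convex body.

Assign the arms independently and uniformly to *groups* $C_1,\dots,C_G$. Independently draw *probes* $S_1,\dots,S_L\subseteq[K]$, each containing each arm independently with probability $1/G$. Set the vectors $V$, $H^j$ ($j\in[K]$) and $Y^g$ ($g\in[G]$) in $\mathbb R^K$ to zero. Write

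$$H^S=\sum_{j\in S}H^j,\qquad Z^g=2H^{C_g}+Y^g,\qquad\Gamma_g=F(Y^g)+F(H^{C_g})+\sum_{j\in C_g}F(H^j).$$

A set $S$ *rings* when $\|H^S\|\ge1$ or some $j\in S$ has $\|H^j\|\ge1$. Group $g$ is *settled* from the first moment that $\Gamma_g\ge w$ until the segment ends.

In round $t$, let $W_t=\langle q,I_t\rangle$. A test of an arm $j\in C_g$ uses $\beta_t=0$ if $g$ is settled, and otherwise

$$\beta_t=-\frac{d\,\langle\nabla F(H^{C_g})+\nabla F(H^j),I_t\rangle}{9W_t+d\,\langle\nabla F(Y^g),I_t\rangle}.\tag{3}$$

> **Algorithm 2: stage $m$, on receiving round $t$.**
>
> 1. If $W_t<w$, forward the round, add $16\epsilon I_t$ to $V$, and go to step 6.
> 2. Let $v_t$ be the smallest level that is at least $W_t$. Get the baseline's arm $b_t$ and toss a fair coin $\chi_t\in\{0,1\}$. The baseline's feedback is $\chi_t\ell_{b_t,t}$.
> 3. If $\chi_t=0$, select at most one active arm $j$, each with probability $w/(Av_t)$. If no arm outside the pool is selected (in particular if $\chi_t=1$), pull $b_t$ and go to step 6.
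> 4. *Test $j$.* Let $c=c_{j,v_t}$ and $\mu_t=(2+\beta_t)v_t/W_t$. Draw $U_t$ uniformly from $[-1,6]$ and $M_{j,t}$ uniformly from $[0,1]$. Pull $j$ if $c>0$ and $0\le U_t<\mu_t$. Otherwise pull $b_t$. Set
>    - $\Delta_t=\ell_{b_t,t}$ if $U_t<0$ and either $c>0$ or $M_{j,t}\le\epsilon v_t/w$;
>    - $\Delta_t=-\ell_{j,t}$ if $0\le U_t<1$ and $c>0$;
>    - $\Delta_t=0$ otherwise.
> 5. Let $y_t=-\Delta_tv_t/W_t$. Add $\Delta_t$ to $c_{j,v_t}$, add $y_tI_t$ to $H^j$, and add $\beta_ty_tI_t$ to $Y^g$, where $j\in C_g$. Admit $j$ if now $c_{j,v_t}=h$ or $\|H^j\|\ge1$.
> 6. End the segment if it has $n$ rounds, if a probe rings, or if some $\|H^{C_g}\|\ge5L$. The last event is an *emergency*. When the segment ends, add $GZ^1+V$ to $X$.

The full algorithm, **Trial-FTARL**, chains the stages $m=m_0,2m_0,4m_0,\dots$ that satisfy $2m^9\le\sqrt{T/A}$. Let $\bar m$ be the first value in this sequence that fails the condition. Rounds that no stage keeps go to the algorithm of Theorem 3 with $\epsilon=\bar m^4\sqrt{A/T}$. If this value exceeds $1$, those rounds are played arbitrarily and (1) holds trivially.

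**Theorem 4.** *There is a universal constant $C$ such that, against every oblivious adversary, Trial-FTARL guarantees*

$$\max_{a\in[K]}\mathbb E[R(a)]\le C\sqrt{TA}.$$

**Analysis Sketch.** The theorem follows from a guarantee for a single stage.

**Lemma 5.** *Give stage $m$ a fixed sequence of at most $T$ rounds, with $a$ active in $T_a$ of them. Let $T_a'$ count the forwarded rounds in which $a$ is active. Then*

$$\mathbb E\sum_{t\text{ kept}}I_{a,t}(\ell_{i_t,t}-\ell_{a,t})\le\epsilon T_a-16\epsilon\,\mathbb E[T_a']+O(B\ln m).$$

Doubling $m$ multiplies $\epsilon$ by $16$, so the first two terms telescope along the chain.

To prove the lemma, we split the regret into three parts. The cost of the tests is bounded by the debt, which $\Phi$ controls. The baseline's regret after $a$ is admitted is bounded by Lemma 2, since the expected pool size is $O(Am^{13})$. For the baseline's regret before admission, we show that the trials of $a$ influence the rest of the stage only $O(m^3)$ times in expectation. Between these times they face a fixed sequence, which costs $O((A/\epsilon)\ln m)$.

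**Remark 6.** The constant $C$ from this proof is extremely large. Theorem 4 identifies the optimal rate, but Trial-FTARL is not a practical replacement for SB-EXP3.

## 4 A LOWER BOUND FOR NON-OBLIVIOUS ADVERSARIES

The next theorem shows that Theorem 3 is tight, so Theorem 4 cannot extend to non-oblivious adversaries.

**Theorem 7.** *There is a universal $c>0$ such that, for all $2\le A\le\min\{K,T\}$ and every algorithm, some non-oblivious adversary forces*

$$\max_{a\in[K]}\mathbb E[R(a)]\ge c\sqrt{TA\ln(e\min\{K,T\}/A)}.$$

As in the strongly adaptive lower bound of Nguyen and Mehta (2024), which builds on Daniely et al. (2015), one safe arm is always active and faces a succession of challengers. The tension between exploring such arms and keeping low regret to a safe arm was also studied by Lattimore (2015).

The new element is that a challenger's gap is inversely proportional to the likelihood ratio in its favor. The ratio is then a scaled simple random walk when the challenger is bad, and the Doob transform of that walk when it is good. Each doubling of the ratio costs about the same regret to the safe arm, and logarithmically many doublings are needed.

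Together with Remark 1, the three theorems give both minimax rates.

**Corollary 8.** *For $2\le A\le\min\{K,T\}$, the minimax per-action pseudo-regret is $\Theta(\sqrt{TA})$ against oblivious adversaries and $\Theta(\sqrt{TA\ln(e\min\{K,T\}/A)})$ against non-oblivious adversaries.*

## 5 CONCLUSION

We determined the minimax per-action pseudo-regret of sleeping bandits for both kinds of adversary. The total number of arms affects the rate only when the adversary can react to the learner.

Our results do not address high-probability bounds or $\mathbb E[\max_aR(a)]$. It also remains open to attain $O(\sqrt{TA})$ with a moderate constant, or without knowing $T$ and $A$.

## A PROOFS FOR SECTION 3.1

### A.1 Proof of Lemma 2

Define

$$\Psi(\tilde R)=\min_{\nu>\eta\max_i\tilde R_i}\Big\{\nu+\frac1{r-1}\sum_{i=1}^{P+1}(\nu-\eta\tilde R_i)^{1-r}\Big\}.$$

The minimizer is the $\nu$ of Algorithm 1, and $\Psi(0)\le2(P+1)^{1/r}$. One slot is never used, so $\Psi\ge\eta\max_i\tilde R_i\ge0$.

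Fix a round with $J\ne\emptyset$. Let $W=\sum_{i\in J}\pi_i$, and let $g_i\le1$ be the increment of $\tilde R_i$. The relative decrease of $\nu-\eta\tilde R_i$ is $s_i=\eta g_i\pi_i^{1/r}\le1/(2r)$. For $s\le1/(2r)$, Bernoulli's inequality gives $(1-s)^{-r-1}\le4$. Keeping $\nu$ fixed and applying Taylor's theorem, we find that $\Psi$ increases by at most

$$\eta\sum_{i\in J}\pi_ig_i+2r\eta^2\sum_{i\in J}\pi_i^{1+1/r}g_i^2.$$

Since $\sum_{i\in J}\pi_i\tilde\ell_{i,t}=W\ell_{i_t,t}$, the first term equals $-\eta\epsilon W$. Given the past, $\mathbb E[g_i^2]\le2+2/p_i\le4W/\pi_i$. By Hölder's inequality, the second term has conditional mean at most

$$8r\eta^2W\sum_{i\in J}\pi_i^{1/r}\le8r\eta^2WA^{1-1/r}=\eta\epsilon W.$$

Thus $\Psi$ is a supermartingale.

The loss estimates are unbiased. The left side of the lemma is therefore the expected final value of the slot of $a$, taken as zero if $a$ is never admitted. This is at most

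$$\frac{\Psi(0)}\eta\le\frac{16rA}\epsilon\Big(\frac{P+1}A\Big)^{1/r}\le\frac{16e\,rA}{\epsilon}\le\frac{44rA}\epsilon.\qquad\blacksquare$$

### A.2 Proof of Theorem 3

Since $\sum_aT_a\le TA$, at most $\min\{K,T\}$ arms are admitted. The regret against $a$ before its admission is at most $A$, so Lemma 2 gives (1). Take $\epsilon=\sqrt{45rA/T}$. If this exceeds $1$, the tuned bound exceeds $T$ and is trivial. ∎

## B PROOFS FOR SECTION 3.2

Until Section B.6, fix a stage and its input sequence. For the analysis, the last segment is closed with the usual update when the input ends. A segment is *full* if it has $n$ rounds or contains the last input round. All random choices are generated from independent variables attached to the rounds. Groups and probes use variables attached to the first round of their segment.

The parameters satisfy

$$\epsilon wT=B,\qquad\frac A\epsilon=\frac B{m^3},\qquad\epsilon\le\frac w2,\qquad\epsilon d=\frac{Am}{L^{12}}\ge1,\qquad\frac Tn\le\frac{64L^5}w.\tag{4}$$

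For the last inequality, note that $Gd/(32\epsilon)=wT/(32L^5)$ and that this quantity is at least $1$.

We have $\varphi'\le2\varphi+1$, which gives $W_t\le2$. Hence $v_t$ is well defined, $1\le v_t/W_t\le2$ and $|y_t|\le2$. Also,

$$\langle u,I_t\rangle\le W_t+w.\tag{5}$$

We use $\cosh x-1\le x^2$ for $|x|\le1$. Since $d\ge2/w$, it gives $F(y_tI_t)\le12/d^2\le w$, that is, $\|y_tI_t\|\le1$. Consequently every $H^S$ moves by at most $1$ in norm per round. Admitted arms are not tested, so $\|H^j\|\le2$ always.

### B.1 The Gain From a Settled Group

**Lemma 9.** *In every test, $|\beta_t|\le1$, and so $\mu_t\in[1,6]$. At the end of a segment, each group satisfies $\|Y^g\|\le2$ and*

$$\langle q,Y^g\rangle\le-\frac{wd}9\,\mathbb 1\{g\text{ is settled}\}+\frac6d\sum_{t:\text{ an arm of }C_g\text{ is tested}}W_t.$$

*Proof.* In a kept round, $W_t\ge w$. If $F(z)\le w$, then (5) gives

$$\sum_{i\in\mathbb A_t}u_i\cosh(z_i/d)\le W_t+2w\le3W_t.$$

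Hence $d\,|\langle\nabla F(z),I_t\rangle|\le3W_t$. Using $\cosh(x+s)\le e^{|s|}\cosh x$, we also get, for $|y|\le2$,

$$F(z+yI_t)\le F(z)+y\langle\nabla F(z),I_t\rangle+6eW_t/d^2.$$

While $g$ is unsettled, these bounds apply to $Y^g$, $H^{C_g}$ and $H^j$. In (3), the numerator is then at most $6W_t$ in absolute value and the denominator is at least $6W_t$. So $|\beta_t|\le1$.

Consider how $9\langle q,Y^g\rangle+d\,\Gamma_g$ changes in such a test. The first-order terms cancel by (3), and the remainder is at most $18eW_t/d\le54W_t/d$. Sum over the tests until $g$ settles or the segment ends. Always $\Gamma_g\ge0$. If $g$ settles, then $\Gamma_g\ge w$ at that moment and $Y^g$ stays fixed afterwards. This proves the inequality.

Finally, $Y^g$ moves only when $\|Y^g\|<1$, and then by at most $1$. ∎

### B.2 How a Segment Ends

We use Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3): for independent symmetric random vectors $\xi_1,\dots,\xi_K$ in a normed space,

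$$\Pr\big(\max_k\|\xi_1+\dots+\xi_k\|>s\big)\le2\Pr\big(\|\xi_1+\dots+\xi_K\|>s\big).$$

Its iteration below is the classical argument of Kahane and Hoffmann-Jørgensen.

**Lemma 10.** *Conditionally on the history before a segment:*

1. $\mathbb E[GZ^1]=\mathbb E\sum_gZ^g$ *at the end of the segment.*
2. *The expected number of arms admitted with $\|H^j\|\ge1$ is at most $G$.*
3. *An emergency has probability at most $1/G$.*
4. *Each group is settled with probability at least $\big(\tfrac12-\Pr(\text{full})\big)/(L+1)$.*

*Proof.* Condition also on all randomness except the groups and probes. Within the segment, the credits, the baseline, the admissions and the vectors $H^j$ do not depend on the groups or probes. Indeed, $\beta_t$ affects only $Y^g$ and pulls with $U_t\ge1$, whose losses are never used. So if the segment is continued until it is full, the paths $H^j(\cdot)$ are fixed. The groups and probes decide where these paths are stopped.

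*Part 1.* Each $Z^g$ is computed from $C_g$ and the paths by the same rule. The stopping time is unchanged when the groups are relabeled. Hence all $Z^g$ have the same mean.

*Part 2.* Arms reach norm $1$ in distinct rounds and in a fixed order. The segment stops no later than the first such arm that belongs to $S_1$. The count is therefore dominated by a geometric variable with mean $G$.

*Part 3.* Let $S,S'$ be independent sets distributed as a probe. Every group has this distribution too. Let $t_1$ be the first $t$ with

$$\Pr\big(\max_{s\le t}\|H^S(s)\|\ge1\big)>1/8,$$

and let $t_1=\infty$ if there is none. For a path $x$, write $|x|_*=\max_{t<t_1}\|x(t)\|$. Then $\Pr(|H^S|_*\ge1)\le1/8$.

The difference $H^S-H^{S'}$ is a sum over arms of independent symmetric paths, each of size at most $2$. Its size exceeds $2$ with probability at most $1/4$. Let $D_k$ be its partial sums, and fix $s\ge0$. At the first $k$ with $|D_k|_*>s$, we have $|D_k|_*\le s+2$. To exceed $s+4$ later, some partial sum of the remaining terms must exceed $2$. By Lévy's inequality with those terms listed first, this has probability at most $1/2$, independently of the first $k$ terms. Iterating gives

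$$\Pr\big(|H^S-H^{S'}|_*>4L\big)\le2^{-L}.$$

By the independence of $S$ and $S'$, it follows that $\Pr(|H^S|_*>4L+1)\le\frac87\,2^{-L}$.

Thus, except with probability $2G2^{-L}$, all groups have norm at most $4L+2<5L$ up to and including time $t_1$. If $t_1$ is finite, some probe rings by then, except with probability $(7/8)^L$. Since $L\ge40\ln(Am)$ and $G\le(Am)^3$, these two probabilities sum to at most $1/G$.

*Part 4.* Let $E$ be the event that some probe rings along the full paths. If neither $E$ nor an emergency occurs, the segment is full. So $\Pr(E)\ge1-\Pr(\text{full})-1/G$.

The sets $C_g,S_1,\dots,S_L$ are independent and identically distributed. Hence, with probability at least $\Pr(E)/(L+1)$, the set $C_g$ rings along the full paths and no probe rings earlier. Unless there is an emergency, $C_g$ then rings within the segment, so $g$ is settled. The probability of settling is therefore at least

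$$\frac{1-\Pr(\text{full})-(L+2)/G}{L+1}.$$

The claim follows from $G\ge2(L+2)$. ∎

### B.3 Bounding the Debt, the Segments and the Pool

**Lemma 11.** *The final debt satisfies $\mathbb E[X_a]\le21B$ for every $a$. The expected number of segments is $N=O(L^6m^5)$. The expected final pool size is $O(Am^{13})$.*

*Proof.* Since $\varphi''(x+s)\le e^{x_+}e^{|s|}$ almost everywhere,

$$\varphi(x+z)-\varphi(x)-\varphi'(x)z\le e^{x_+}(e^{|z|}-1-|z|)\le2e^{x_+}(\cosh z-1).$$

Let $\Sigma\ge1$ be the argument of the logarithm in $\Phi(X)$. Then $\frac w{A\Sigma}e^{(X_i)_+/\theta}=q_i+\frac w{A\Sigma}\le u_i$. Concavity of the logarithm now gives

$$\Phi(X+z)\le\Phi(X)+\langle q,z\rangle+2\theta F(dz/\theta).\tag{6}$$

We apply this with $z=GZ^1+V$. The choice of $n$ gives $0\le V_i\le Gd/2$. Forwarded rounds have $\langle u,I_t\rangle\le2w$ by (5), so $\langle u,V\rangle\le wGd$. Hence

$$F(V/G)\le\sum_iu_i\Big(\frac{V_i}{Gd}\Big)^2\le w,$$

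that is, $\|V\|\le G$. The emergency rule and Lemma 9 give $\|Z^1\|\le2(5L+1)+2$. Thus $\|z\|\le11LG$ and $\|dz/\theta\|\le11/L^3$.

Since $F(\alpha x)\le\alpha^2F(x)$ for $\alpha\in[0,1]$, the last term of (6) is at most $242wB/L^7$. As $L\ge10^4$, this is at most $\kappa/4$, where

$$\kappa=\frac{wGd}{9(L+1)}=\frac{wB}{9L^5(L+1)}.$$

By Lemma 9 and parts 1 and 4 of Lemma 10, the conditional expected increase of $\Phi$ over a segment is at most

$$\mathbb E\Big[2\langle q,H^{[K]}\rangle+\frac6d\sum_{\text{tests}}W_t+\langle q,V\rangle+\kappa\,\mathbb 1\{\text{full}\}\Big]-\frac\kappa4.$$

We sum the four terms in the brackets over all segments, using (4).

- We have $\langle q,H^{[K]}\rangle=-\sum_tv_t\Delta_t$. These sums telescope to $-\sum_{j,v}v\,c_{j,v}\le-whN_h$, where $N_h$ counts the arms admitted with credit $h$.
- A kept round contains a test with probability at most $w/(2v_t)$. The second terms therefore total at most $3wT/d\le3B$ in expectation.
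- Forwarded rounds have $W_t<w$, so the third terms total at most $16\epsilon wT=16B$.
- At most $T/n+1$ segments are full, so the fourth terms total at most $B$.

Since $\Phi(0)=0$, we obtain

$$\mathbb E[\Phi(X)]+\frac\kappa4N+2wh\,\mathbb E[N_h]\le20B.$$

All three terms are nonnegative. Hence $N\le80B/\kappa=O(L^6m^5)$ and $\mathbb E[N_h]\le10B\epsilon/w^2=10Am^{13}$. By part 2 of Lemma 10, the expected number of other admissions is at most $GN=O(L^{13}m^7)=O(Am^8)$.

Finally, $1+\frac wA\varphi(x)\ge\frac w{2A}e^x$ for all $x$. So $X_a\le\Phi(X)+\theta\ln(2A/w)\le\Phi(X)+B$. ∎

### B.4 Bounding the Regret Before Admission

**Lemma 12.** *Let $s_1,s_2,\ldots\in\{-1,0,1\}$ be a fixed finite sequence with partial sums $\sigma_t$ and $\sigma_0=0$. Mark each index independently with probability $\lambda$. A counter starts in $\{0,\dots,h-1\}$. When positive, it moves by $s_t$. When zero, it moves to $1$ if $s_t=1$ and $t$ is marked, and otherwise stays at zero. Let $\tau_h$ be the time it reaches $h$, or the last index if it never does. Then*

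$$\mathbb E\max_{0\le t\le\tau_h}\sigma_t\le h+1/\lambda.$$

*Proof.* Let $k\ge1$, and suppose $\sigma$ first reaches $h+k$ at time $t_k$. For $0\le i<k$, let $e_i$ be the last time before $t_k$ at which $\sigma$ steps from $i$ to $i+1$. If $e_i$ is marked, the counter is at least $\sigma_t-i\ge1$ from time $e_i$ to time $t_k$. It therefore reaches $h$ before $t_k$.

The $k$ indices $e_i$ are fixed and distinct. So the maximum reaches $h+k$ with probability at most $(1-\lambda)^k$. Summing over $k$ proves the bound. ∎

**Lemma 13.** *Let $\tau$ be the round at whose end $a$ is admitted, or the last round if it never is. Then*

$$\mathbb E\sum_{t\le\tau,\ t\text{ kept}}I_{a,t}(\ell_{b_t,t}-\ell_{a,t})=O(B\ln m).$$

*Proof.* Fix a level $v$. If $a$ is tested in round $t$ and $v_t=v$, let

$$s_t=\ell_{b_t,t}\mathbb 1\{U_t<0\}-\ell_{a,t}\mathbb 1\{0\le U_t<1\}.$$

Otherwise let $s_t=0$. The learner need not observe $s_t$. Until $\tau$, the credit $c_{a,v}$ follows the rule of Lemma 12 on this sequence, with $\lambda=\epsilon v/w\le1$. In a kept round $t\le\tau$ of level $v$, the mean of $s_t$ given the past and $b_t$ is

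$$\frac w{14Av}\,I_{a,t}(\ell_{b_t,t}-\ell_{a,t}).\tag{7}$$

Call a segment *exposed* if $a\in C_1\cup S_1\cup\dots\cup S_L$. Given the past, this has probability at most $(L+1)/G$. Cut time into *blocks* by cutting before and after every exposed segment, and after every emergency. By Lemmas 10 and 11, the expected number of blocks is at most

$$1+N(2L+3)/G=O(m^3).$$

Condition on the history at the start of a block, including the groups and probes of its first segment, and suppose $a$ is not yet admitted. Condition also on all later randomness except the variables $M_{a,t}$. These variables remain independent and uniform.

Define a *shadow run* from this state. In it, tests of $a$ change nothing and $a$ is never admitted. If the first segment is exposed, it never ends in the shadow run. Otherwise, the shadow run ends segments as usual but ignores emergencies. The shadow run does not use the $M_{a,t}$, so its sequence $(s_t)$ is fixed.

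We claim that, inside the block and up to round $\tau$, the two runs agree on $q$, the pool, the baseline, and the credits and vectors $H^j$ of all $j\ne a$. This follows by induction over the rounds.

- Within a segment, these quantities evolve without reference to $a$'s credits, to $H^a$, or to any $\beta_t$.
- A segment boundary strictly inside the block is the end of an unexposed segment without an emergency. Its time is determined by $n$ and the probes. Its debt update is determined by $V$ and the arms of $C_1$. None of these sets contains $a$, so both runs make the same update at the same time.

The real sequence $(s_t)$ in the block, up to $\tau$, is therefore a prefix of the fixed shadow sequence. This prefix ends no later than the time at which $c_{a,v}$ reaches $h$. By Lemma 12, its sum has conditional mean at most $h+w/(\epsilon v)$.

Since $v\le2$ and $h\le2w/\epsilon$,

$$\frac{14Av}w\Big(h+\frac w{\epsilon v}\Big)\le\frac{70A}\epsilon=\frac{70B}{m^3}.$$

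Summing over blocks and using (7), the rounds of level $v$ contribute $O(B)$. There are $O(\ln m)$ levels. ∎

### B.5 Proof of Lemma 5

Write $\ell_{i_t,t}-\ell_{a,t}=(\ell_{i_t,t}-\ell_{b_t,t})+(\ell_{b_t,t}-\ell_{a,t})$.

*The cost of the tests.* Consider a test of $j$, given everything before $U_t$ and $M_{j,t}$ are drawn. Note that $(2+\beta_t)y_t=-\mu_t\Delta_t$.

- If $c>0$, then $\ell_{i_t,t}-\ell_{b_t,t}$ and $-\mu_t\Delta_t$ both have mean $\frac{\mu_t}7(\ell_{j,t}-\ell_{b_t,t})$.
- If $c=0$, the first quantity is zero and the second has mean at least $-\epsilon v_t/w$.

A kept round contains a test with probability at most $w/(2v_t)$, and otherwise $i_t=b_t$. Hence

$$\mathbb E\sum_{t\text{ kept}}I_{a,t}(\ell_{i_t,t}-\ell_{b_t,t})\le\frac\epsilon2T_a+\mathbb E\sum_{\text{tests}}I_{a,t}(2+\beta_t)y_t.$$

The last sum is the total of $\sum_gZ^g_a$ over all segments. By part 1 of Lemma 10, its mean is $\mathbb E[X_a]-16\epsilon\,\mathbb E[T_a']$. By Lemma 11, the cost of the tests is at most

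$$\frac\epsilon2T_a-16\epsilon\,\mathbb E[T_a']+21B.$$

*The baseline after admission.* The baseline plays against the losses $\chi_t\ell_{i,t}$, and $\chi_t$ is independent of $b_t$ and the past. By Lemma 11 and Markov's inequality, it reaches capacity $2^kAm^{13}$ with probability $O(2^{-k})$. Apply Lemma 2 to each run of the baseline, conditionally on its start, and use $\mathbb E[\chi_t]=1/2$. This gives

$$\mathbb E\sum_{t>\tau,\ t\text{ kept}}I_{a,t}(\ell_{b_t,t}-\ell_{a,t})\le\frac\epsilon2T_a+O\Big(\frac A\epsilon\sum_{k\ge0}2^{-k}(k+\ln m)\Big)\le\frac\epsilon2T_a+O(B).$$

Adding these two bounds to that of Lemma 13 proves the lemma. ∎

### B.6 Proof of Theorem 4

Condition on the Bernoulli rounding of all losses, which leaves an oblivious instance. A stage uses no feedback from the rounds it forwards. Given the randomness of the earlier stages, the input of each stage is therefore a fixed sequence, and Lemma 5 applies.

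Add these bounds to (1) for the final algorithm. The term $-16\epsilon\,\mathbb E[T_a']$ of each stage cancels the allowance term of its successor. What remains is

$$\mathbb E[R(a)]\le m_0^4\sqrt{TA}+O\Big(\sqrt{TA}\sum_{m=m_0,2m_0,\dots}\frac{\ln m}m\Big)+\frac{45\sqrt{TA}}{\bar m^4}\Big(2+\ln\frac TA\Big).$$

The series converges, and $T/A<4\bar m^{18}$. So every term is $O(\sqrt{TA})$. ∎

## C PROOFS FOR SECTION 4

*Proof of Theorem 7.* Let $\Lambda=\lfloor(\min\{K,T\}/A)^{1/3}\rfloor$. If $\ln\Lambda<16$, the theorem follows from Remark 1. Assume $\ln\Lambda\ge16$, and set

$$k=A-1,\qquad x_0=\Big\lfloor\frac{\sqrt{Tk/\ln\Lambda}}{k\Lambda}\Big\rfloor,\qquad\bar x=\Lambda x_0,\qquad Q=k\Lambda x_0.$$

Since $T/k\ge\Lambda^3$, we have $x_0\ge1$. Therefore

$$\tfrac12\sqrt{Tk/\ln\Lambda}\le Q\le\sqrt{Tk/\ln\Lambda}.\tag{8}$$

**The environments.** A safe arm, labeled $0$, is always active and has loss $1/2$. There are $k\Lambda\le K-1$ challengers. Challenger $j$ has an integer state $x_{j,t}$, initially $x_0$, and is *alive* while $0<x_{j,t}<\bar x$. In each round the $k$ alive challengers of lowest index are active, or all alive challengers if fewer remain.

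For each active challenger, the adversary draws a fresh sign $\xi_{j,t}\in\{-1,1\}$ and sets

$$\ell_{j,t}=\frac12+\frac1{8x_{j,t}}-\frac{\xi_{j,t}}4\in[0,1].$$

If $j$ is pulled, its state moves by $\xi_{j,t}$. The other states do not change.

In environment $V_0$, all signs are fair. Environment $V_j$ differs only in that $\xi_{j,t}$ has conditional mean $1/x_{j,t}$. Thus challenger $j$ has mean loss $\frac12-\frac1{8x_{j,t}}$ in $V_j$, and $\frac12+\frac1{8x_{j,t}}$ in every other environment. Write $\mathbb E_j$ for expectation in $V_j$, and let $\rho=\max_{j\ge0}\mathbb E_j[R(j)]$.

If $\rho>Q\ln\Lambda/32$, then (8) gives $\rho\ge\sqrt{Tk\ln\Lambda}/64$, which suffices. So assume $\rho\le Q\ln\Lambda/32$.

**Few challengers reach $\bar x$.** Let $f(x)=x\ln(x/x_0)$, with $f(0)=0$. From $\ln(1+s)\le s$, we get for integers $x\ge1$ that

$$\tfrac12\big(f(x+1)+f(x-1)\big)-f(x)\le1/x.$$

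In $V_0$, pulling a challenger in state $x$ adds $1/(8x)$ to the expected regret against arm $0$. Hence $\sum_j\mathbb E_0f(x_{j,t})\le8\rho$ for every $t$. Since $f\ge-x_0$ and $f(\bar x)=\bar x\ln\Lambda$,

$$\mathbb E_0\sum_j\bar x\,\mathbb 1\{x_{j,t}=\bar x\}\le\frac{8\rho+Q}{\ln\Lambda}\le\frac Q2.$$

In $V_0$, the total $\sum_jx_{j,t}$ is a martingale started at $Q$. So the total state $D_t$ of the alive challengers satisfies $\mathbb E_0[D_t]\ge Q/2$.

**Many challengers stay active.** Let $\Pi$ be the total number of pulls of challengers. Each such pull raises $\sum_jx_{j,t}^2$ by $1$ in expectation. Thus

$$\mathbb E_0[\Pi]\le\sum_j\mathbb E_0[x_{j,T+1}^2]\le\bar xQ=\frac{Q^2}k\le\frac{Tk}{16}.$$

Each such pull also raises $(\sum_jx_{j,t})^2$ by $1$ in expectation, so $\mathbb E_0[D_t^2]\le Q^2+\mathbb E_0[\Pi]\le2Q^2$.

At least $\min\{k,D_t/\bar x\}=k\min\{1,D_t/Q\}$ challengers are active in round $t$. For $s\ge0$ we have $\min\{1,s\}\ge s/2-s^2/16$. The expected number of active challengers in $V_0$ is therefore at least $k(1/4-1/8)=k/8$.

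**Change of measure.** A pull of $j$ multiplies the likelihood ratio of $V_j$ to $V_0$ by

$$1+\frac{\xi_{j,t}}{x_{j,t}}=\frac{x_{j,t+1}}{x_{j,t}}.$$

Other pulls leave it unchanged. So the ratio for the observations before round $t$ is $x_{j,t}/x_0$. In $V_j$, every arm other than $j$ has mean loss at least $1/2$. Hence

$$\mathbb E_j[R(j)]\ge\sum_t\mathbb E_j\Big[\frac{\mathbb 1\{j\in\mathbb A_t,\ i_t\ne j\}}{8x_{j,t}}\Big]=\frac1{8x_0}\sum_t{\Pr}_0(j\in\mathbb A_t,\ i_t\ne j).$$

Summing over the $k\Lambda$ challengers gives

$$k\Lambda\rho\ge\frac1{8x_0}\Big(\frac{Tk}8-\mathbb E_0[\Pi]\Big)\ge\frac{Tk}{128x_0}.$$

By (8), $\rho\ge Tk/(128Q)\ge\sqrt{Tk\ln\Lambda}/128$. The theorem follows because $k\ge A/2$ and $\ln\Lambda=\Omega(\ln(e\min\{K,T\}/A))$. By averaging over the adversary's random seed, the adversary may be taken to be deterministic. ∎
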